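# Covariance estimation for associated random variables: asymptotic normality by subadditivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a strictly stationary associated sequence of uniform $[0,1]$ variables with $\sum_j \mathrm{Cov}^{1/3}(X_1,X_j)<\infty$, Henriques and Oliveira proved that the histogram estimator of the covariances between indicators has asymptotically gaussian finite dimensional distributions. We give a short proof under the same assumptions, starting from the definition of association and using no central limit theorem. The error in the characteristic function, plus an explicit variance correction, is subadditive in the sample size. This reduces the theorem to a Taylor expansion at fixed sample size. Their results on almost sure convergence and square errors are also recovered, under their assumptions.

## 1 Introduction

Let $X_n$, $n\ge1$, be a strictly stationary sequence of uniform $[0,1]$ random variables, and write $I_s$ for the indicator function of $(-\infty,s]$. The dependence between the variables enters the gaussian limit of their empirical process through the functions

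$$\varphi_k(s,t)=\mathrm{Cov}\left(I_s(X_1),I_t(X_{k+1})\right),\qquad s,t\in[0,1].$$

Henriques, Oliveira [7] studied, for fixed $k\in\mathbb N$ and $n>k$, the unbiased estimator

$$\widehat\varphi_{k,n}(s,t)=\frac1{n-k}\sum_{j=1}^{n-k}I_s(X_j)I_t(X_{j+k})-st.$$

They assumed association in the sense of Esary, Proschan, Walkup [3], that is,

$$\mathrm{Cov}\left(f(X_1,\dots,X_n),g(X_1,\dots,X_n)\right)\ge0$$

whenever $f$ and $g$ are coordinatewise nondecreasing and the covariance exists. Their main result (Theorem 5 in [7]) is the joint asymptotic normality of $\widehat\varphi_{k,n}$ at finitely many points, under the condition

$$\sum_{j=1}^\infty \mathrm{Cov}^{1/3}(X_1,X_j)<\infty. \tag{1}$$

The proof in [7] follows the block method of Newman [11], of which Lo, Sangaré, Ndiaye [10] give a complete account. One removes an incomplete block and renormalizes, compares the remaining blocks with independent ones, applies the classical central limit theorem to these, and finally passes to the limit in the resulting gaussian laws. The result may also be deduced from the limit theorem for random vectors of Burton, Dabrowski, Dehling [2], but this only moves the work into the quoted theorem.

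Other approaches to normal approximation under positive dependence use the convex order, as in Boutsikas, Vaggelatou [1], or Stein's method, as in Goldstein, Wiroonsri [6]. Recently Fang, Li [4] treated the more general case of demimartingales with stationary ergodic increments and finite positive long-run variance, by means of overlapping blocks and the ergodic theorem.

We replace the successive approximations of the block method by one inequality. Let $S_n$ be the partial sums to be studied and $\sigma^2$ their asymptotic variance. For an explicit sequence $b_n=o(n)$, the quantity

$$D_n(u)=\left|\mathrm E\,e^{iuS_n}-e^{-n\sigma^2u^2/2}\right|+4u^2b_n \tag{2}$$

satisfies $D_{m+n}(u)\le D_m(u)+D_n(u)$. It is then enough to let $u\to0$ with the number of terms fixed. No independent variables are introduced, no terms are discarded, and there is no intermediate gaussian law. The only results used without proof are dominated convergence, the second order expansion of a characteristic function and Lévy's continuity theorem.

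Several ingredients are borrowed, although we prove them below. The use of monotone majorants (Lemma 1) is due to Newman [12]. Lemma 2 is, up to its constant, Lemma 4.5 in Yu [13]. The middle inequality in (3) is a case of the inequality of Lebowitz [9]. The variance formula (8) is classical, and the analogue of $b_n$ controls the error in [4] as well. We exploit subadditivity as in the lemma of Fekete [5], and take the two final limits in the same order as in [11].

The closest earlier use of subadditivity known to us is in Johnson [8]. He proves an approximate subadditivity of Fisher information for smoothed associated sums, and derives convergence under a uniform integrability condition, which he obtains from Newman's theorem. What we add is the observation that the correction in (2) gives exact subadditivity, and that this is enough to finish the proof.

From now on, except where indicated, the sequence $X_n$, $n\ge1$, is associated and strictly stationary with uniform $[0,1]$ marginals, and $k$ is fixed. We put $\theta_p=\mathrm{Cov}^{1/3}(X_1,X_{p+1})$ for $p\ge0$.

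## 2 Convergence of the estimator

We begin with two covariance inequalities. Let $U=f(X_1,\dots,X_N)$ and $V=g(X_1,\dots,X_N)$ be square integrable, with $f$ real or complex and $g$ real. Write $U\ll V$ if

$$|f(x)-f(y)|\le g(x)-g(y)\qquad\text{whenever } x\le y \text{ coordinatewise}.$$

If $U\ll V$ and $U'\ll V'$, then $aU+a'U'+c\ll|a|V+|a'|V'$ for all constants $a,a',c$. If moreover $U$ and $u$ are real, then $e^{iuU}\ll|u|V$. For complex variables, $\mathrm{Cov}(U,U')$ means $\mathrm E(UU')-\mathrm E(U)\mathrm E(U')$.

**Lemma 1** *If $U\ll V$ and $U'\ll V'$, with $U$ and $U'$ real, then $|\mathrm{Cov}(U,U')|\le\mathrm{Cov}(V,V')$. For complex $U$ and $U'$ the bound is $4\,\mathrm{Cov}(V,V')$.*

**Proof:** The variables $V\pm U$ and $V'\pm U'$ are nonincreasing functions of the $X_j$. Association, applied to their negatives, gives for $\varepsilon=\pm1$

$$0\le\mathrm{Cov}(V+U,V'+\varepsilon U')+\mathrm{Cov}(V-U,V'-\varepsilon U')=2\,\mathrm{Cov}(V,V')+2\varepsilon\,\mathrm{Cov}(U,U').$$

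In the complex case, apply this to the four pairs of real and imaginary parts. ■

**Lemma 2** *For $s,t\in[0,1]$ and $j,j'\ge1$, $\ \mathrm{Cov}\left(I_s(X_j),I_t(X_{j'})\right)\le2\theta_{|j-j'|}$.*

**Proof:** Take $\delta>\theta_{|j-j'|}$. Let $h_s$ equal $1$ on $(-\infty,s]$, vanish on $[s+\delta,\infty)$ and be linear in between. Then $h_s(X_j)\ll-X_j/\delta$, so Lemma 1 gives

$$\mathrm{Cov}\left(h_s(X_j),h_t(X_{j'})\right)\le\theta_{|j-j'|}^3/\delta^2\le\delta.$$

Also $I_s\le h_s\le1$ and $\mathrm E\,h_s(X_j)\le s+\delta/2$. Hence

$$\mathrm E\left(I_s(X_j)I_t(X_{j'})\right)\le\mathrm E\left(h_s(X_j)h_t(X_{j'})\right)\le\delta+\mathrm E\,h_s(X_j)\,\mathrm E\,h_t(X_{j'})\le st+2\delta.$$

Now let $\delta$ decrease to $\theta_{|j-j'|}$. ■

Define

$$Y_j(s,t)=I_s(X_j)I_t(X_{j+k}),\qquad \overline Y_j(s,t)=I_s(X_j)+I_t(X_{j+k}).$$

We have $Y_j(s,t)\ll\overline Y_j(s,t)$, since the product can drop from $1$ to $0$ only if one of its factors does. By association and the two lemmas, for all $p\ge0$ and $s,t,s',t'\in[0,1]$,

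$$0\le\mathrm{Cov}\left(Y_1(s,t),Y_{p+1}(s',t')\right)\le\mathrm{Cov}\left(\overline Y_1(s,t),\overline Y_{p+1}(s',t')\right)\le\rho_p, \tag{3}$$

where $\rho_p=4\theta_p+2\theta_{p+k}+2\theta_{|p-k|}$.

The first consequence is strong consistency (Theorems 1 and 3 in [7]). It is not needed for the main theorem.

**Theorem 1** *If*

$$\lim_{n\to\infty}\frac1n\sum_{j=1}^n\mathrm{Cov}^{1/3}(X_1,X_j)=0, \tag{4}$$

*then $\sup_{s,t\in[0,1]}|\widehat\varphi_{k,n}(s,t)-\varphi_k(s,t)|\to0$ almost surely.*

**Proof:** By stationarity and (3),

$$\mathrm E\left(\widehat\varphi_{k,n}(s,t)-\varphi_k(s,t)\right)^2\le\frac2{n-k}\sum_{p=0}^{n-k-1}\rho_p\le\frac{20}{n-k}\sum_{p=0}^{n-1}\theta_p, \tag{5}$$

which tends to zero. By Birkhoff's ergodic theorem, the averages of an integrable strictly stationary sequence converge almost surely. So $\widehat\varphi_{k,n}(s,t)$ has an almost sure limit, which (5) identifies as $\varphi_k(s,t)$.

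Both $\widehat\varphi_{k,n}(s,t)+st$ and $\varphi_k(s,t)+st$ are nondecreasing in $s$ and $t$. The second varies by at most $2/M$ on each cell of the grid $\{0,1/M,\dots,1\}^2$. The supremum in the statement therefore exceeds the maximum over this finite grid by at most $2/M$. Let $n\to\infty$ and then $M\to\infty$. ■

We come to the main result, Theorem 5 in [7]. The case $r=1$ is Theorem 4 there.

**Theorem 2** *Suppose (1) holds. Let $r\in\mathbb N$ and $s_1,\dots,s_r,t_1,\dots,t_r\in[0,1]$, and write $Y_j^\alpha=Y_j(s_\alpha,t_\alpha)$. Then*

$$\sqrt{n-k}\,\Big(\widehat\varphi_{k,n}(s_\alpha,t_\alpha)-\varphi_k(s_\alpha,t_\alpha)\Big)_{1\le\alpha\le r} \tag{6}$$

*converges in distribution to a centered, possibly degenerate, gaussian vector with covariances*

$$\sigma_{\alpha\beta}=\mathrm{Cov}\left(Y_1^\alpha,Y_1^\beta\right)+\sum_{p=2}^\infty\left[\mathrm{Cov}\left(Y_1^\alpha,Y_p^\beta\right)+\mathrm{Cov}\left(Y_1^\beta,Y_p^\alpha\right)\right]<\infty. \tag{7}$$

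**Proof:** Condition (1) gives $\sum_p\rho_p<\infty$, so the series (7) converges by (3). Fix $a\in\mathbb R^r$ and set

$$W_j=\sum_{\alpha=1}^r a_\alpha\left(Y_j^\alpha-\mathrm E\,Y_j^\alpha\right),\qquad V_j=\sum_{\alpha=1}^r|a_\alpha|\,\overline Y_j(s_\alpha,t_\alpha),$$

$$S_n=\sum_{j=1}^nW_j,\qquad T_n=\sum_{j=1}^nV_j,\qquad\psi_n(u)=\mathrm E\,e^{iuS_n}.$$

Let $w_p=\mathrm{Cov}(W_1,W_{p+1})$ and $c_p=\mathrm{Cov}(V_1,V_{p+1})$. As $W_j\ll V_j$, Lemma 1 and (3) give $|w_p|\le c_p\le\left(\sum_\alpha|a_\alpha|\right)^2\rho_p$. We may thus define

$$\sigma^2=w_0+2\sum_{p\ge1}w_p=\sum_{\alpha,\beta}a_\alpha a_\beta\sigma_{\alpha\beta},\qquad\tau^2=c_0+2\sum_{p\ge1}c_p,\qquad b_n=\sum_{p\ge1}\min(p,n)\,c_p,$$

and $b_n/n\to0$ by dominated convergence. Exactly $n-\min(p,n)$ pairs of indices in $\{1,\dots,n\}$ are at distance $p\ge1$, so

$$\mathrm{Var}(T_n)=n\tau^2-2b_n,\qquad\left|\mathrm{Var}(S_n)-n\sigma^2\right|\le2b_n. \tag{8}$$

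In particular $\sigma^2\ge0$. Let $D_n(u)$ be given by (2).

*Step 1: subadditivity.* We have $S_m\ll T_m$ and $S_{m+n}-S_m\ll T_{m+n}-T_m$. By stationarity, Lemma 1 and (8),

$$\begin{aligned}|\psi_{m+n}(u)-\psi_m(u)\psi_n(u)|&=\left|\mathrm{Cov}\left(e^{iuS_m},e^{iu(S_{m+n}-S_m)}\right)\right|\\&\le4u^2\,\mathrm{Cov}(T_m,T_{m+n}-T_m)=4u^2(b_m+b_n-b_{m+n}).\end{aligned}$$

Since all the factors have modulus at most $1$, we also have

$$\left|\psi_m(u)\psi_n(u)-e^{-(m+n)\sigma^2u^2/2}\right|\le\left|\psi_m(u)-e^{-m\sigma^2u^2/2}\right|+\left|\psi_n(u)-e^{-n\sigma^2u^2/2}\right|.$$

Adding the two inequalities gives

$$D_{m+n}(u)\le D_m(u)+D_n(u),\qquad m,n\ge1,\ u\in\mathbb R. \tag{9}$$

*Step 2: expansion at the origin.* For fixed $q$ we have $\psi_q(u)=1-\frac12u^2\,\mathrm{Var}(S_q)+o(u^2)$ as $u\to0$. So, by (8),

$$\lim_{n\to\infty}nD_q\left(n^{-1/2}\right)=\tfrac12\left|\mathrm{Var}(S_q)-q\sigma^2\right|+4b_q\le5b_q.$$

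Given $l\ge1$, every $n\ge l$ is a sum of integers from $[l,2l)$. Thus (9) yields $D_n(u)\le n\max_{l\le q<2l}D_q(u)/q$, and therefore

$$\limsup_{n\to\infty}D_n\left(n^{-1/2}\right)\le5\max_{l\le q<2l}\frac{b_q}q.$$

The right side tends to zero as $l\to\infty$, so $\psi_n(n^{-1/2})\to e^{-\sigma^2/2}$. The characteristic function of (6) at the point $a$ is $\psi_{n-k}\left((n-k)^{-1/2}\right)$. As $a$ was arbitrary, Lévy's continuity theorem completes the proof. ■

The statement in [7] has $2\,\mathrm{Cov}(Y_1^\alpha,Y_p^\beta)$ in place of the bracket in (7). The two matrices define the same quadratic form, which is all that the proof in [7] uses, so the limit law is the same. The entries themselves must be symmetrized as in (7). For instance, take independent variables, $k=1$, $(s_1,t_1)=(\frac12,1)$ and $(s_2,t_2)=(1,\frac12)$. The unsymmetrized expression gives $0$ and $\frac12$ for the two off-diagonal entries, whose correct common value is $\frac14$.

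Both theorems extend to strictly stationary associated variables with finite variance and a density bounded by a constant $B$, with $st$ replaced by $F(s)F(t)$, where $F$ is the distribution function. Indeed, the $F(X_j)$ are strictly stationary, associated and uniform, and $I_s(X_j)=I_{F(s)}(F(X_j))$ almost surely. Moreover $F(X_j)\ll-BX_j$, so Lemma 1, which does not use uniformity, gives

$$\mathrm{Cov}\left(F(X_1),F(X_j)\right)\le B^2\,\mathrm{Cov}(X_1,X_j).$$

Each of the conditions (1) and (4) therefore passes to the $F(X_j)$. This covers Theorem 2 in [7].

## 3 Error criteria

The bound (5) on the mean square error does not depend on $(s,t)$, so it also bounds the mean integrated square error over $[0,1]^2$:

$$\mathrm{MISE}\{\widehat\varphi_{k,n}\}\le\sup_{s,t\in[0,1]}\mathrm{MSE}\{\widehat\varphi_{k,n}(s,t)\}\le\frac{20}{n-k}\sum_{j=1}^n\mathrm{Cov}^{1/3}(X_1,X_j).$$

Both errors thus tend to zero under (4). They are $O(n^{-1})$ under (1), and $O(n^{-1}\log n)$ when $\mathrm{Cov}^{1/3}(X_1,X_n)=O(n^{-1})$. These statements contain the conclusions of Section 3 in [7].
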